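# Small Subspace Covers for Near-Zero Sets of Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a space $V$ of degree-$d$ forms on $\mathbb R^m$ of codimension $k$, and the set $S$ of points in the unit ball at which every form in $V$ is small. Diakonikolas and Kane covered $S$ by a number of balls roughly exponential in $k^{1/d}$. We ask what happens if one covers by linear subspaces instead. We prove that, for every fixed $d$ and $\eta>0$, the set $S$ lies within distance $\epsilon$ of a union of $\mathrm{poly}(k/\epsilon)$ subspaces of dimension $O(k^{(1+\eta)/d})$. Neither bound depends on $m$, and the dimension does not depend on $\epsilon$. The exponent is optimal: the statement is false for $\eta=0$.

For integer points the cover is exact. For example, a set system whose degree-$d$ inclusion matrix has rank $k$ splits into $\mathrm{poly}(k)$ systems of rank $O(k^{(1+\eta)/d})$. The main step of the proof is an entropy bound for equality tests on tensor products. This bound also determines the cost of quantum fingerprinting with small error, which answers a question of Lalonde, Mande and de Wolf.

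## 1 Introduction

### 1.1 Background and Motivation

Let $V$ be a space of homogeneous degree-$d$ real polynomials on $\mathbb R^m$, of codimension at most $k$. Its *near-zero set* is
$$S(V,\delta)=\{x\in\mathbb R^m:\ \|x\|\le 1\text{ and }|p(x)|\le\delta\|p\|_{\ell_2}\text{ for all }p\in V\},$$
where $\|p\|_{\ell_2}$ is the Euclidean norm of the symmetric tensor of $p$. Diakonikolas and Kane [DK20] studied these sets because approximate degree-$2d$ moments confine the heavy components of a $k$-component latent variable model to such a set. For small $\delta$, they covered $S(V,\delta)$ by $(2dkm/\epsilon)^{O(d^2k^{1/d})}$ balls of radius $\epsilon$.

For $d=1$ more is true. The near-zero set is close to a single $k$-dimensional subspace, which is the basis of spectral dimension reduction. As [DK20] points out, this is lost for $d\ge2$: the underlying variety has dimension only $O(dk^{1/d})$, but it can be curved and can have exponentially many components. A cover by balls is their substitute for projection. Such a cover must have exponential size in general, since $S(V,0)$ can be the unit ball of a subspace of dimension $k^{1/d}$.

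That example has no curvature at all. This suggests the following question.

> *Are subspaces the only reason that near-zero sets are large? That is, is every near-zero set close to a union of polynomially many subspaces of dimension about $k^{1/d}$?*

We show that the answer is yes.

### 1.2 Overview of the Approach

Suppose first that $d=2$ and that $V$ is spanned by the monomials $x_ix_j$ for the non-edges of a graph. Then $k$ is the number of vertices plus edges, and the zero set consists of the vectors supported on cliques. There may be exponentially many maximal cliques. However, each clique lies either in the closed neighborhood of a vertex of degree at most $\sqrt k$, or among the at most $2\sqrt k$ vertices of larger degree. Hence $k+1$ subspaces of dimension $O(\sqrt k)$ suffice.

A general $V$ has no vertices, but it does have an analogue of degrees. We enclose the tensors $x^{\otimes d}$ in an ellipsoid of trace $O(k)$, and partial traces play the role of degrees. Contracting one tensor factor against a vector $y$ corresponds to passing to a neighborhood. A short list of vectors $y$ can only guarantee $\langle x,y\rangle^2\gtrsim k^{-1/d}$. Because of this loss, the direct argument gives dimension $k^{2/d}$, which says nothing for quadrics.

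To remove the factor $2$ from the exponent, we view the projection onto the long axes of the ellipsoid as a *test*. It accepts a product tensor when both factors come from the same point. An entropy argument shows that such a test can sharply distinguish only polynomially many points. A maximal distinguishable family then takes the place of the vertices.

### 1.3 Main Result: Small Subspace Covers

**Theorem 1 (informal).** *Fix $d\ge2$ and $\eta>0$. If $V$ has codimension at most $k$ and $\delta\le(\epsilon/4)^{4d}/k$, then $S(V,\delta)$ lies within distance $\epsilon$ of a union of $\mathrm{poly}(k/\epsilon)$ linear subspaces of dimension $O(k^{(1+\eta)/d})$.*

The graph example needs no $\eta$. In general it cannot be removed.

**Theorem 2 (informal).** *For every $d\ge2$ and $C\ge d$, there are spaces $V$ of arbitrarily large codimension $k$ such that covering $S(V,0)$ to within $1/2$ by $k^C$ subspaces requires dimension $k^{(1+\Omega(\log d/\log C))/d}$.*

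The formal versions are Theorems 10 and 21.

**Discussion.** The polynomial in Theorem 1 has degree $\exp(O((\log d/\eta)^2))$. For small $\eta$, Theorem 2 shows that degree $\exp(\Omega(\log d/\eta))$ is necessary. We do not close this gap. We also give a much smaller cover, with $(4k)^d$ subspaces of dimension $(4k)^{2/d}/\epsilon^2$ (Proposition 11). For covers of that size, the constant $2$ in $k^{2/d}$ is optimal as $d\to\infty$.

For any given finite subset of $S(V,\delta)$, the cover can be computed in polynomial time (Theorem 20). We do not know how to compute a cover of all of $S(V,\delta)$ in polynomial time from $V$ alone, so we claim no new learning algorithm.

**Prior Work on Covers and Unions of Subspaces.** The covers of [DK20], and the covers of real varieties in [ZK23], use balls. They yield covers by exponentially many lines, and by the example above no bound for balls can be polynomial. At the other extreme, [DK20] places the near-zero set close to one subspace of dimension $O(k^2/\epsilon^2)$. We know of no earlier cover of polynomial size and dimension $k^{1-\Omega(1)}$ for any fixed $d$.

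Ongie, Willett, Nowak and Balzano [OWNB17] model data by assuming that its degree-$d$ feature matrix has low rank. Their main example is a union of a few low-dimensional subspaces. Theorem 1 is a converse: every data set satisfying their assumption is close to such a union.

### 1.4 Applications

#### 1.4.1 Integer Points and Set Systems

Because the dimension in Theorem 1 does not grow as $\epsilon\to0$, we obtain exact statements for discrete sets.

**Theorem 3 (Exact Covers of Integer Points).** *Let $d\ge2$, $\eta\in(0,1]$ and $H\ge1$. Let $X\subseteq\mathbb Z^m\cap[-H,H]^m$, and suppose that the tensors $x^{\otimes d}$, $x\in X$, span a space of dimension at most $k$. Then $X$ is contained in a union of $(2kH)^{\exp(O((\log d/\eta)^2))}$ subspaces of dimension at most $2^{11}k^{(1+\eta)/d}$.*

For the indicator vectors of a set system, this dimension is the real rank of the matrix recording which nonempty sets of size at most $d$ lie in which members. The system therefore splits into $\mathrm{poly}(k)$ subsystems whose incidence matrices have rank $O(k^{(1+\eta)/d})$.

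**Prior Work on Inverse Theorems.** Theorem 3 is a statement of Freiman type. For $A\subseteq\mathbb F_2^n$ and $d=2$, the vectors $((-1)^{a\cdot u})_{a\in A}$, $u\in\mathbb F_2^n$, have $k=|A+A|$. In this group setting, Cohen and Zakharov [CZ25], building on [GGMT23], showed that entropic doubling becomes nearly maximal after taking the quotient by a subgroup of polynomial size. Park [Par26] proved that an exponential dependence on the inverse error is necessary in such a statement.

These are the closest analogues of Theorems 1 and 2 that we know. Our results need no group structure. They do not produce subgroups, so they do not imply those theorems. For products of general function spaces, the inverse theorems we know concern nearly minimal growth, as in [BCZ18].

#### 1.4.2 Quantum Fingerprinting with Small Error

In the simultaneous message model, Alice and Bob hold strings $x,y\in\{0,1\}^n$ and share neither randomness nor entanglement. Each sends one quantum state to a referee, who must decide whether $x=y$ with error probability at most $\beta$.

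**Prior Work on Fingerprinting.** Buhrman, Cleve, Watrous and de Wolf [BCWW01] gave a protocol with $O(\log n\cdot\log(1/\beta))$ qubits. With one-way communication, $O(\log n+\log(1/\beta))$ qubits suffice. Lalonde, Mande and de Wolf [LMW21] noted this gap and left the simultaneous case open. Our entropy bound shows that the product form is essentially necessary.

**Theorem 4 (Small-Error Fingerprinting).** *For $2^{-n}\le\beta\le1/16$, the optimal number of qubits is*
$$\Theta\Big(\log(1/\beta)\cdot\log\frac{4n}{\log(1/\beta)}\Big).$$

### 1.5 Organization

Section 2 collects definitions and standard facts. Section 3 proves the main theorem, and Section 4 proves the lower bound. Sections 5 and 6 prove Theorems 3 and 4. One routine proof appears in the Appendix.

## 2 Preliminaries

**Basic Notation and Definitions.** All spaces are finite-dimensional Euclidean spaces, $k\ge1$ and $d\ge2$ are integers, and logarithms have base $2$. We write $\mathbb B$ for the unit ball and $\Pi_L$ for the orthogonal projection onto $L$. Matrix norms are operator norms unless marked otherwise. Negative powers of a positive semidefinite (PSD) matrix are taken on its range. The symbol $C_{d,\eta}$ denotes a quantity of size $\exp(O((\log d/\eta)^2))$, which may change between statements.

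An *$(R,\epsilon)$-subspace cover* of $X$ is a collection of linear subspaces of dimension at most $R$ such that each point of $X$ is within distance $\epsilon$ of one of them.

**Definition 5.** A set $X\subseteq\mathbb B$ is *$(k,\delta)$-flat* if there is a space $W$ of order-$d$ tensors with $\dim W\le k$ and $\mathrm{dist}(x^{\otimes d},W)\le\delta$ for all $x\in X$.

The set $S(V,\delta)$ is $(k,\delta)$-flat: take $W$ to be the orthogonal complement of $V$ among symmetric tensors. Replacing $W$ by $A^{\otimes d}W$ gives the following.

**Fact 6.** *Let $X$ be $(k,\delta)$-flat and let $A$ be a linear map. Suppose $Y\subseteq\mathbb B$ consists of vectors $c_xAx$, where $x\in X$ and $|c_x|\,\|A\|\le\Lambda$. Then $Y$ is $(k,\Lambda^d\delta)$-flat.*

### 2.1 Tools from Linear Algebra

For a matrix $G$ on $E_1\otimes E_2$, let $\mathrm{tr}_2G$ be its partial trace over $E_2$. It is characterized by
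$$y^T(\mathrm{tr}_2G)\,y'=\mathrm{tr}\big[(y^T\otimes I)\,G\,(y'\otimes I)\big].$$

**Definition 7.** For a vector $v$ and a PSD matrix $P$, write $v\prec P$ if $vv^T\preceq P$. The *width* $w(X)$ of a bounded set $X$ is the least trace of a PSD matrix $P$ with $v\prec P$ for all $v\in X$.

A nonempty set of unit vectors has width at least $1$ and at most the dimension of the space. We use the following facts throughout (see the Appendix).

**Fact 8.**

1. *$v\prec P$ if and only if $v\in\mathrm{range}(P)$ and $v^TP^{-1}v\le1$.*
2. *If $v\prec P$, then $Av\prec APA^T$. If $a\otimes b\prec G$ and $\|b\|=1$, then $a\prec\mathrm{tr}_2G$.*
3. *Let $L$ be spanned by the eigenvectors of $P$ with eigenvalue greater than $\theta>0$. Then $\dim L\le\mathrm{tr}(P)/\theta$, and $\mathrm{dist}(v,L)^2\le\theta$ whenever $v\prec P$.*
4. *If $\|v\|\le1$ and $\mathrm{dist}(v,L)\le\theta$, where $\theta>0$, then $v\prec2(\Pi_L+\theta^2\Pi_{L^\perp})$.*

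### 2.2 Tools from Information Theory

A *state* is a PSD matrix of trace $1$, and a *test* is a matrix $T$ with $0\preceq T\preceq I$. Here and in Lemma 13, complex Hermitian matrices are allowed. The entropy and relative entropy are
$$\mathrm{Ent}(\rho)=-\mathrm{tr}(\rho\log\rho),\qquad D(\rho\|\sigma)=\mathrm{tr}\big(\rho(\log\rho-\log\sigma)\big).$$
In dimension $M$ we have $0\le\mathrm{Ent}(\rho)\le\log M$ and $D(\rho\|I/M)=\log M-\mathrm{Ent}(\rho)$. If a state $\rho$ on a tensor product has partial traces $\rho'$ and $\rho''$, then
$$D(\rho\|\rho'\otimes\rho'')=\mathrm{Ent}(\rho')+\mathrm{Ent}(\rho'')-\mathrm{Ent}(\rho).$$

We need monotonicity under measurements [Lin75] and concavity of conditional entropy [LR73], in the following forms.

**Fact 9.**

1. *If $T$ is a test, $p=\mathrm{tr}(T\rho)$ and $q=\mathrm{tr}(T\sigma)$, then*
$$D(\rho\|\sigma)\ge p\log\tfrac pq+(1-p)\log\tfrac{1-p}{1-q}\ge p\log\tfrac1q-1.$$
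2. *For states $\psi_a,\tau_a$ and probabilities $p_a$,*
$$\mathrm{Ent}\Big(\sum_ap_a\,\psi_a\otimes\tau_a\Big)\ge\mathrm{Ent}\Big(\sum_ap_a\psi_a\Big)+\sum_ap_a\,\mathrm{Ent}(\tau_a).$$

## 3 Main Geometric Result

**Theorem 10.** *Let $\eta\in(0,1]$, $\epsilon\in(0,1)$ and $\delta\le(\epsilon/4)^{4d}/k$. Every $(k,\delta)$-flat set $X\subseteq\mathbb R^m$ has a $(2^{10}k^{(1+\eta)/d},\epsilon)$-subspace cover of size at most $(2k/\epsilon)^{C_{d,\eta}}$.*

**Detailed Proof Overview.** Section 3.1 gives a coarse cover, which lets us work in dimension about $k^{2/d}$. Section 3.2 proves the bound on equality tests.

Section 3.3 is the core of the argument. It partitions any family of tensors $a\otimes b$ into polynomially many parts, on each of which the widths of the two factors multiply to little more than the original width. The bound on equality tests only gives a subspace holding a small fraction of the mass of a vector. We therefore apply it to an auxiliary vector $z$, where losing mass is affordable, and we never project $b$. Each application reduces the dimension available to $z$. When no further reduction is possible, $b$ has small width.

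Section 3.4 deduces a cover at one scale. It then reaches accuracy $\epsilon$ by repeated rescaling, with a volume argument in the style of the ellipsoid method.

### 3.1 A Coarse Cover

**Proposition 11.** *Let $\epsilon\in(0,1]$ and $\delta\le\epsilon^d/(5\sqrt k)$. Every $(k,\delta)$-flat set $X$ has a $((4k)^{2/d}/\epsilon^2,\epsilon)$-subspace cover of size at most $(4k)^d$.*

As in the recursion of [DK20], a point either lies near a small subspace or allows us to lower the degree. We choose the branches using the argument behind the Welch bound [Wel74]. Put $r=(4k)^{1/d}$.

**Claim 12.** *Every $(k,1/2)$-flat set $Y$ of unit vectors has a subset $Y_0$ of size at most $4k$ such that each $y\in Y$ satisfies $\langle y,y_0\rangle^2\ge1/r$ for some $y_0\in Y_0$.*

*Proof.* Suppose $y_1,\dots,y_N\in Y$ satisfy $\langle y_i,y_j\rangle^2<1/r$ for $i\ne j$. Let $\Sigma=\sum_iy_i^{\otimes d}(y_i^{\otimes d})^T$, and let $W$ witness flatness. Then
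$$3N/4\le\mathrm{tr}(\Pi_W\Sigma)\le\sqrt k\,\|\Sigma\|_F\le\sqrt{kN+N^2/4},$$
so $N\le16k/5$. Take $Y_0$ to be a maximal family of this kind. ∎

*Proof of Proposition 11.* For $0\le j\le d$, say that $Y\subseteq X$ has *level $j$* if there is a PSD matrix $P$ on $(\mathbb R^m)^{\otimes j}$, with $\mathrm{tr}\,P\le r^j/4$, such that every $x\in Y$ has a decomposition
$$x^{\otimes j}=v+e,\qquad v\prec P,\qquad\|e\|\le\delta(\sqrt r/\epsilon)^{d-j}.\tag{1}$$
The set $X$ has level $d$, with $P=\Pi_W$. A set of level $0$ is empty, since (1) would give $1\le1/2+2/5$.

Let $Y$ have level $j\ge1$. Let $P_1$ be the partial trace of $P$ over all factors except the first. Let $L$ be spanned by the eigenvectors of $P_1$ with eigenvalue greater than $\epsilon^2r^{j-2}/4$. Then $\dim L\le r^2/\epsilon^2$. Add $L$ to the cover and discard the points within distance $\epsilon$ of it.

For the remaining points $x$, the vectors $\Pi_{L^\perp}x/\|\Pi_{L^\perp}x\|$ form a $(k,\delta/\epsilon^d)$-flat set, by Fact 6. Claim 12 splits these points into at most $4k$ classes. Each class has a unit vector $y\in L^\perp$ with $\langle x,y\rangle^2\ge\epsilon^2/r$ for all its members.

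Apply $(y^T\otimes I)/\langle x,y\rangle$ to (1). This gives $x^{\otimes(j-1)}=v'+e'$, where $\|e'\|\le(\sqrt r/\epsilon)\|e\|$ and
$$v'\prec P':=\frac r{\epsilon^2}(y^T\otimes I)P(y\otimes I),\qquad\mathrm{tr}\,P'=\frac r{\epsilon^2}\,y^TP_1y\le\frac{r^{j-1}}4.$$
So each class has level $j-1$. The recursion produces at most $\sum_{i<d}(4k)^i\le(4k)^d$ subspaces. ∎

### 3.2 A Bound on Equality Tests

**Lemma 13.** *Let $\sigma_1,\dots,\sigma_N$ be states in dimension at most $M$, and let $h\ge4$. Suppose a test $T$ satisfies*
$$\mathrm{tr}\big(T(\sigma_i\otimes\sigma_i)\big)\ge3/4\ \text{ for all }i,\qquad\mathrm{tr}\big(T(\sigma_i\otimes\sigma_j)\big)\le2^{-h}\ \text{ for all }i\ne j.$$
*Then $\log N\le(h/4)(3M)^{16/h}$.*

The proof shows that the entropy per copy drops by about $h/16$ each time the number of copies doubles. Similar telescoping of entropies appears in correlation rounding [RT12] and in de Finetti theorems [BH13].

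*Proof.* Let $\rho_n=\frac1N\sum_i\sigma_i^{\otimes n}$ and $s_n=\mathrm{Ent}(\rho_n)$. Put $T^{(1)}=T$ and $T^{(0)}=I-T$. Define a test on $2n$ factors by
$$T_n=\sum_{\omega\in\{0,1\}^n:\ |\omega|\ge n/2}T^{(\omega_1)}\otimes\cdots\otimes T^{(\omega_n)},$$
where the $l$-th matrix in each product acts on factors $l$ and $n+l$.

The number $\mathrm{tr}(T_n(\sigma_i^{\otimes n}\otimes\sigma_j^{\otimes n}))$ is the probability of at least $n/2$ successes in $n$ independent trials, each with success probability $\mathrm{tr}(T(\sigma_i\otimes\sigma_j))$. For $i=j$ it is at least $1/2$, by Markov's inequality for the number of failures. For $i\ne j$ it is at most $2^n2^{-hn/2}\le2^{-hn/4}$.

Suppose that $hn/4\le\log N$. Then
$$\mathrm{tr}(T_n\rho_{2n})\ge\tfrac12,\qquad\mathrm{tr}\big(T_n(\rho_n\otimes\rho_n)\big)\le\tfrac1N+2^{-hn/4}\le2^{1-hn/4}.$$
By Fact 9(1),
$$2s_n-s_{2n}=D(\rho_{2n}\|\rho_n\otimes\rho_n)\ge\frac{hn}8-\frac32.$$
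Dividing by $2n$ gives
$$\frac{s_n}n-\frac{s_{2n}}{2n}\ge\frac h{16}-\frac3{4n}.\tag{2}$$

Let $\ell\ge0$ be the least integer with $2^\ell h/4>\log N$. Summing (2) over $n=1,2,4,\dots,2^{\ell-1}$ yields
$$\log M\ge s_1\ge\frac{\ell h}{16}-\frac32.$$
Hence $2^\ell\le(3M)^{16/h}$, and the lemma follows from the choice of $\ell$. ∎

### 3.3 Splitting Rank-One Tensors

For a family $(a_i)$ and an index set $J$, write $w(a_J)$ for $w(\{a_i:i\in J\})$. Index sets may be infinite, and all parts of partitions are nonempty.

**Proposition 14.** *Let $t\ge1$ be an integer. Let $a_i\in E_1$ and $b_i\in E_2$, $i\in\mathcal I$, be unit vectors with $w(\{a_i\otimes b_i\})\le K$. Let $M\ge\max(2,\dim E_1\cdot\dim E_2)$. Then $\mathcal I$ has a partition into $M^{2^{O(t^2)}}$ parts $J$, each satisfying*
$$w(a_J)\,w(b_J)\le M^{3/t}K.$$

The next definition is the analogue of a bipartite graph whose left degrees are at most $r$.

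**Definition 15.** A family of unit vectors $b_i\in E$ is *$r$-controlled from $Z$* if there are unit vectors $z_i\in Z$ and a PSD matrix $G$ on $Z\otimes E$ such that $z_i\otimes b_i\prec G$ for all $i$, and $\mathrm{tr}_2G\preceq rI$.

**Lemma 16.** *Let $a_i\in E_1$ and $b_i\in E_2$ be unit vectors with $w(\{a_i\otimes b_i\})\le K$. The indices can be split into at most $2+\log K$ parts with the following property. For each part $J$ there is $r\in[1,2K]$ such that $w(a_J)\le2K/r$ and $(b_i)_{i\in J}$ is $r$-controlled from $E_1$.*

*Proof.* Let $G$ witness the width, and put $G_1=\mathrm{tr}_2G$. Then $a_i\prec G_1\preceq KI$, so
$$\lambda_i:=a_i^TG_1^{-1}a_i\in[1/K,1].$$
Group the indices by the power of two $r$ for which $1\le r\lambda_i<2$.

Within a group, $a_i\prec\lambda_iG_1\preceq(2/r)G_1$, which gives the width bound. The vectors $z_i=\lambda_i^{-1/2}G_1^{-1/2}a_i$ have unit length and satisfy
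$$z_i\otimes b_i\prec r\,(G_1^{-1/2}\otimes I)\,G\,(G_1^{-1/2}\otimes I).$$
The partial trace of the right-hand side is $rG_1^{-1/2}G_1G_1^{-1/2}\preceq rI$. ∎

**Lemma 17.** *Let $(b_i)$ in $E$ be $r$-controlled from $Z$, where $\dim Z\cdot\dim E\le M$. Let $h\ge4$. The indices can be split into at most $2^{(h/4)(3M)^{16/h}}$ parts such that each part $J$ has a subspace $U\subseteq E$ with*
$$\dim U\le2^{h+4}r,\qquad\|\Pi_Ub_j\|^2\ge2^{-h-1}\quad\text{for all }j\in J.$$

*Proof.* Let $z_i$ and $G$ be as in Definition 15. Let $T$ project onto the eigenvectors of $G$ with eigenvalue greater than $1/8$, so that $T\preceq8G$. Set
$$\kappa(i,j)=\|T(z_i\otimes b_j)\|^2\in[0,1].$$
By Fact 8(3), $\kappa(i,i)\ge7/8$.

Let $\sigma_i=(z_i\otimes b_i)(z_i\otimes b_i)^T$. On $Z\otimes E\otimes Z\otimes E$, let $\widetilde T$ act as $T$ on factors $(1,4)$ and as $T$ on factors $(3,2)$. This is a test, and
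$$\mathrm{tr}\big(\widetilde T(\sigma_i\otimes\sigma_j)\big)=\kappa(i,j)\,\kappa(j,i).$$
For $i=j$ this value is at least $49/64>3/4$.

Call a set of indices *separated* if $\kappa(i,j)\kappa(j,i)\le2^{-h}$ for all distinct $i,j$ in it. By Lemma 13, separated sets have size at most $2^{(h/4)(3M)^{16/h}}$. Choose a maximal one. Every index $j$ then has a representative $i$ in this set with $\kappa(i,j)>2^{-h}$. Group the indices by their representatives.

For a representative $i$, let $Q=(z_i^T\otimes I)T(z_i\otimes I)$. Then $0\preceq Q\preceq I$ and
$$\mathrm{tr}\,Q\le8\,z_i^T(\mathrm{tr}_2G)z_i\le8r.$$
Let $U$ be spanned by the eigenvectors of $Q$ with eigenvalue greater than $2^{-h-1}$. Then $\dim U\le2^{h+4}r$. Every $j$ in the group satisfies
$$2^{-h}<\kappa(i,j)=b_j^TQb_j\le\|\Pi_Ub_j\|^2+2^{-h-1}.\qquad∎$$

*Proof of Proposition 14.* We may assume that $1\le K\le M$.

**Small dimension.** Suppose $\log M<8t^2$. Put $s=1/(2t)$ and $\theta=s/\sqrt M$. Using $\theta$-nets of the two unit spheres, split the indices into at most $(3/\theta)^{2M}=M^{2^{O(t^2)}}$ parts, so that within a part all $a_i$ are $\theta$-close to one unit vector $a$, and likewise for the $b_i$. Then
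$$a_i\prec(1+s)aa^T+(1+1/s)\theta^2I,$$
and this matrix has trace at most $(1+s)^2$. Therefore $w(a_J)w(b_J)\le(1+s)^4\le e^{2/t}\le M^{3/t}K$.

**Large dimension.** Suppose $\log M\ge8t^2$. Define $h$ by $2^{h+1}=M^{1/t^2}$. Then $h\ge7$ and $(\log M)/(2t^2)\le h\le\log M$. With this $h$, Lemma 17 produces at most $M^{2^{64t^2}}$ parts.

Apply Lemma 16, and fix one of its at most $M$ parts, with parameter $r\le2M$. On this part the $a_i$ have width at most $2K/r$. We will refine it until every part satisfies
$$w(b_J)\le16\,rM^{2/t}.\tag{3}$$
This suffices, since $32\le M^{1/t}$.

Put $r_j=rM^{j/t^2}$. Say that $J$ is at *stage $j$* if $(b_i)_{i\in J}$ is $r_j$-controlled from a subspace $Z\subseteq E_1$ with $\dim Z\le M^{1-j/t}$. The part we fixed is at stage $0$.

Let $J$ be at stage $j\le t-1$, with witnesses $z_i\in Z$ and $G$. The tensors $b_i\otimes z_i$ have width at most
$$\mathrm{tr}\,G\le r_j\dim Z\le2M^2.$$
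Apply Lemma 16 to them, now with $b_i$ as the *first* factor and with width bound $r_j\dim Z$. This gives at most $M$ parts $J'$. Each has a parameter $s$ such that
$$w(b_{J'})\le\frac{2r_j\dim Z}s,\qquad(z_i)_{i\in J'}\text{ is }s\text{-controlled from }E_2.$$

*Case 1: $2^{h+4}s\ge M^{-1/t}\dim Z$.* Then
$$w(b_{J'})\le2^{h+5}r_jM^{1/t}=16\,r_{j+1}M^{1/t}\le16\,rM^{2/t}.$$
So (3) holds, and we stop refining $J'$.

*Case 2: $2^{h+4}s<M^{-1/t}\dim Z$.* Apply Lemma 17 to $(z_i)_{i\in J'}$. Each resulting part has a subspace $U\subseteq Z$ with
$$\dim U<M^{1-(j+1)/t},\qquad\|\Pi_Uz_i\|^2\ge M^{-1/t^2}.$$
These two conditions are incompatible when $j=t-1$, so $j\le t-2$. The unit vectors $z_i'=\Pi_Uz_i/\|\Pi_Uz_i\|$ satisfy
$$z_i'\otimes b_i\prec M^{1/t^2}(\Pi_U\otimes I)\,G\,(\Pi_U\otimes I).$$
The partial trace of this matrix is at most $r_{j+1}\Pi_U$. Hence the new part is at stage $j+1$.

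Every branch therefore reaches Case 1 within $t$ stages. The total number of parts is at most $M\cdot(M^{1+2^{64t^2}})^t=M^{2^{O(t^2)}}$. ∎

Write $X^{\otimes j}=\{x^{\otimes j}:x\in X\}$.

**Corollary 18.** *Let $X$ be a set of unit vectors in dimension at most $n$, where $n\ge2$, and suppose $w(X^{\otimes d})\le r^d$. For every $\eta\in(0,1]$, the set $X$ has a partition into at most $n^{C_{d,\eta}}$ parts of width at most $n^\eta r$.*

*Proof.* Let $t=\lceil3\lceil\log d\rceil/\eta\rceil$. Suppose a part $Y$ satisfies $w(Y^{\otimes j})\le q^j$ for some $j\ge2$. Apply Proposition 14 with $a=x^{\otimes\lceil j/2\rceil}$, $b=x^{\otimes\lfloor j/2\rfloor}$ and $M=n^j$.

On each resulting part $Y'$, the two widths have product at most $(n^{3/t}q)^j$. Hence
$$w(Y'^{\otimes j'})\le(n^{3/t}q)^{j'}\quad\text{for some }j'\in\{\lceil j/2\rceil,\lfloor j/2\rfloor\}.$$
Starting from $j=d$ and $q=r$, we reach $j=1$ within $\lceil\log d\rceil$ steps. The width is then at most $n^\eta r$, and the number of parts is at most $n^{d\lceil\log d\rceil2^{O(t^2)}}$. ∎

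### 3.4 Putting It Together

We first obtain a cover whose dimension depends on the accuracy.

**Lemma 19.** *Let $\theta,\eta\in(0,1]$, $r=(4k)^{1/d}$ and $\delta\le(\theta/2)^{2d}/(5\sqrt k)$. Every $(k,\delta)$-flat set has an $\big(r^{1+2\eta}(2/\theta)^{2+2\eta},\theta\big)$-subspace cover of size at most $(2k/\theta)^{C_{d,\eta}}$.*

*Proof.* Proposition 11 gives at most $(4k)^d$ subspaces of dimension at most $n=(2r/\theta)^2$ that cover the set to within $\theta/2$. Fix one of them, $L$, and consider the points $x$ within distance $\theta/2$ of it. Those with $\|\Pi_Lx\|\le\theta/2$ are within $\theta$ of the zero subspace.

For the others, let $u=\Pi_Lx/\|\Pi_Lx\|$. By Fact 6, these vectors form a $(k,\delta')$-flat subset $Y$ of $L$, where $\delta'=(\theta/2)^d/(5\sqrt k)$. Fact 8(4), applied inside $L^{\otimes d}$, gives
$$w(Y^{\otimes d})\le2k+2\delta'^2n^d=2k+\tfrac{32}{25}k\le r^d.$$
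By Corollary 18, $Y$ splits into at most $n^{C_{d,\eta}}$ parts of width at most $n^\eta r$. By Fact 8(3), each part is within $\theta/2$ of a subspace of dimension at most
$$n^\eta r\,(2/\theta)^2=r^{1+2\eta}(2/\theta)^{2+2\eta}.$$
The corresponding points $x$ are within $\theta$ of that subspace. ∎

*Proof of Theorem 10.* Set
$$\theta=\tfrac14k^{-\eta/(5d)},\qquad R=\lfloor2^9k^{(1+\eta)/d}\rfloor.$$
We may assume $m\ge2R$. We use Lemma 19 with $\eta/4$ in place of $\eta$. Its dimension bound is at most
$$2^{3/2}k^{(1+\eta/2)/d}\cdot8^{5/2}k^{\eta/(2d)}=2^9k^{(1+\eta)/d}.$$
The error it tolerates is $64^{-d}k^{-2\eta/5}/(5\sqrt k)\ge256^{-d}/k$. Thus:

$(*)$ Every $(k,256^{-d}/k)$-flat set has an $(R,\theta)$-subspace cover of size at most $N_0=(2k/\theta)^{C_{d,\eta}}$.

Let $s$ be the least integer with $\theta^s\le\epsilon^4$. We claim that, for $0\le j\le s$, the set $X$ splits into at most $N_0^j$ parts, each contained in an ellipsoid $A_1\cdots A_j\mathbb B$. Here the matrices depend on the part and have the form
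$$A_l=\sqrt2\,(\Pi_{L_l}+\theta\,\Pi_{L_l^\perp}),\qquad\dim L_l\le R.$$

This is clear for $j=0$. Given a part $Y$ at step $j<s$, put $Y'=(A_1\cdots A_j)^{-1}Y\subseteq\mathbb B$. The inverse has norm at most $\theta^{-j}\le\epsilon^{-4}$. By Fact 6 and the assumption on $\delta$, the set $Y'$ is $(k,256^{-d}/k)$-flat. Apply $(*)$ to it. By Fact 8(4) and 8(1), the points of $Y'$ within $\theta$ of a subspace $L_{j+1}$ lie in $A_{j+1}\mathbb B$. This proves the claim.

Now consider a final ellipsoid $A\mathbb B$, where $A=A_1\cdots A_s$. The product of the $2R$ largest singular values of a matrix is the norm of its $2R$-th exterior power, so it is submultiplicative. For each $A_l$ this product is at most $(2\theta)^R$. Therefore the $2R$-th singular value of $A$ is at most
$$(2\theta)^{s/2}\le\theta^{s/4}\le\epsilon,$$
where we used $\theta\le1/4$. It follows that $A\mathbb B$ is within $\epsilon$ of the span of the first $2R-1$ left singular vectors of $A$.

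It remains to count the parts. We have $2k/\theta\le\theta^{-(2+5d/\eta)}$ and $\theta^{-s}\le\epsilon^{-4}/\theta\le(2k/\epsilon)^4$. Hence
$$N_0^s\le(2k/\epsilon)^{4(2+5d/\eta)C_{d,\eta}},$$
and this exponent is again $\exp(O((\log d/\eta)^2))$. ∎

### 3.5 Algorithmic Version for Finite Sets

We work in the real-number model, with exact symmetric eigendecomposition available in polynomial time.

**Theorem 20.** *Given a finite set $X$ as in Theorem 10 and a basis of a space $W$ witnessing its flatness, the cover can be computed in time $\mathrm{poly}(|X|,m^d,d,1/\eta,\log(2/\epsilon))$.*

*Proof.* Every width bound above comes with an explicit PSD matrix, which we store. Each such matrix is obtained from earlier ones by partial traces, products and eigendecompositions in dimension at most $m^d$. The maximal families in Claim 12 and Lemma 17, and the nets in Proposition 14, can be chosen greedily among the data points.

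The construction refines a partition of $X$ a total of $\mathrm{poly}(d,1/\eta,\log(2/\epsilon))$ times. There are never more than $|X|$ nonempty parts. ∎

## 4 Lower Bound for Subspace Covers

**Theorem 21.** *There is an absolute constant $c_0$ such that the following holds. Let $d\ge2$ and $C\ge d$. For infinitely many $k$, there is a space $V$ of degree-$d$ forms, of codimension $k$, such that every $(R,1/2)$-subspace cover of $S(V,0)$ of size at most $k^C$ has*
$$R\ge\tfrac13k^{(1+\xi)/d},\qquad\xi=\frac{\log\big(0.96\,(d!)^{1/d}\big)}{\log C+3\log\log(2C)+c_0}.$$

Since $(d!)^{1/d}\ge\max(\sqrt2,d/e)$, we have $\xi=\Omega(\log d/\log C)$, which gives Theorem 2. Taking $C=2d$ gives $\xi=1-o(1)$ as $d\to\infty$, which matches Proposition 11.

The example is a tensor product of many cubes. We begin with a single factor.

**Claim 22.** *Let $u$ be a random element of $\{\pm n^{-1/2}\}^n$ with Shannon entropy $n-\Delta$. For every $\theta\in(0,1/4]$,*
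$$\log n-\mathrm{Ent}(\mathbf E\,uu^T)\le\log(en)\Big(2\theta+\frac\Delta{\theta n}\Big).$$

*Proof.* Let $p_1,\dots,p_n$ be the eigenvalues of $\mathbf E\,uu^T$. Let $\Pi$ project onto the eigenvectors with $p_i>1/n$, and let $q$ be its rank. The function $p\log(np)$ is nonpositive on $[0,1/n]$ and has derivative at most $\log(en)$ on $[1/n,1]$. Hence
$$\log n-\mathrm{Ent}(\mathbf E\,uu^T)=\sum_ip_i\log(np_i)\le\log(en)\big(\mathbf E\|\Pi u\|^2-q/n\big).$$

Let $v$ be uniform on $\{\pm1\}^n$ and let $g$ be a standard Gaussian vector. Then
$$\mathbf E\,e^{\theta\|\Pi v\|^2}=\mathbf E\,e^{\sqrt{2\theta}\langle\Pi g,v\rangle}\le\mathbf E\,e^{\theta\|\Pi g\|^2}=(1-2\theta)^{-q/2}\le e^{q(\theta+2\theta^2)}.$$
The law of $\sqrt n\,u$ has relative entropy $\Delta$ bits with respect to that of $v$. The Gibbs variational inequality therefore gives
$$\theta n\,\mathbf E\|\Pi u\|^2\le\Delta\ln2+q(\theta+2\theta^2).$$
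Divide by $\theta n$ and use $q\le n$. ∎

*Proof of Theorem 21.* Let $n=\lceil c_1Cd\log^3(2C)\rceil$. Since $d\le C$, a large enough absolute constant $c_1$ ensures that
$$n\ge10^4\,Cd\log^3(en).\tag{4}$$
For $t\ge1$, put $m=n^t$ and consider the unit vectors
$$x=u_1\otimes\cdots\otimes u_t,\qquad u_l\in\{\pm n^{-1/2}\}^n.$$
After reordering factors, every $x^{\otimes d}$ lies in $W=(\mathrm{Sym}^d\mathbb R^n)^{\otimes t}\subseteq\mathrm{Sym}^d\mathbb R^m$. Let $V$ be the orthogonal complement of $W$ in $\mathrm{Sym}^d\mathbb R^m$. Its codimension is $k=\binom{n+d-1}d^t$. Writing $\gamma=(d!)^{1/d}$, we have
$$k^{1/d}\le(1.01\,n/\gamma)^t\le(3n/d)^t.\tag{5}$$

Consider a cover of size $N\le k^C$. One of its subspaces, $L$, is within $1/2$ of $x$ for at least $2^{nt}/N$ tuples $(u_1,\dots,u_t)$. Choose such a tuple uniformly at random, and let $\rho=\mathbf E\,xx^T$.

We pass to single factors by a standard argument, used for example in [HJW02]. Repeated use of Fact 9(2) gives
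$$\mathrm{Ent}(\rho)\ge\sum_{l=1}^t\mathbf E\ \mathrm{Ent}\big(\mathbf E[u_lu_l^T\mid u_1,\dots,u_{l-1}]\big).$$
By the chain rule, the expected entropy deficits $\Delta$ of these conditional laws sum to at most $\log N$. Set $\theta=1/(100\log(en))$. By (4) and (5), $\log N\le\theta^2nt$. Claim 22 now gives
$$\log m-\mathrm{Ent}(\rho)\le\log(en)\Big(2\theta t+\frac{\log N}{\theta n}\Big)\le0.03\,t.$$

On the other hand, $\mathrm{tr}(\Pi_L\rho)\ge3/4$. Fact 9(1), with $\sigma=I/m$, gives
$$\log m-\mathrm{Ent}(\rho)\ge\tfrac34\log\frac m{\dim L}-1.$$
Combining the two bounds, $\dim L\ge\frac13(0.97\,n)^t$. By (5),
$$\dim L\ge\tfrac13k^{1/d}(0.96\,\gamma)^t\ge\tfrac13k^{(1+\xi')/d},\qquad\xi'=\frac{\log(0.96\,\gamma)}{\log(3n/d)}.$$
Finally, $\log(3n/d)\le\log C+3\log\log(2C)+c_0$, so $\xi'\ge\xi$. ∎

## 5 Exact Covers of Integer Points

We use the integrality principle of the determinant method [BP89]: an integer determinant of absolute value less than $1$ vanishes.

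*Proof of Theorem 3.* The $d$-th tensor powers of linearly independent vectors are linearly independent, so $\dim\mathrm{span}(X)\le k$. Choose at most $k$ coordinates onto which this span projects injectively. The projection preserves the rank of every subset of $X$, as well as the hypotheses. We may therefore assume $m\le k$.

All points now have norm at most $\Lambda=H\sqrt k$. Apply Theorem 10 to the $(k,0)$-flat set $X/\Lambda$, with $\epsilon=1/(2k\Lambda^2)$. This splits $X$ into $(2kH)^{C_{d,\eta}}$ parts. Each part is within $\epsilon\Lambda$ of a subspace of dimension at most $R=\lfloor2^{10}k^{(1+\eta)/d}\rfloor$.

Suppose a part contains $2R$ linearly independent points, so that $2R\le k$. Let $B$ be the matrix with these points as columns. All singular values of $B$ are at most $\sqrt k\,\Lambda$, and all except the first $R$ are at most $\sqrt k\,\epsilon\Lambda$. Hence
$$\det(B^TB)^{1/2}\le(k\Lambda^2\epsilon)^R<1.$$
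This is impossible, because $\det(B^TB)$ is a positive integer. So each part spans a space of dimension less than $2R$. ∎

## 6 Quantum Fingerprinting with Small Error

*Proof of Theorem 4.* Put $h=\log(1/\beta)$, so that $4\le h\le n$.

**Lower bound.** Suppose that Alice sends the state $\alpha_x$ and Bob sends the state $\alpha'_y$, using $q\ge1$ qubits in total. The states may be mixed, which accounts for private randomness. Let $\sigma_x=\alpha_x\otimes\alpha'_x$.

On $\sigma_x\otimes\sigma_y$, apply the referee's test to Alice's register of the first state and Bob's register of the second. This test satisfies the hypotheses of Lemma 13, with $N=2^n$ and $M=2^q$. Thus $n\le(h/4)(3\cdot2^q)^{16/h}$, and so
$$3q\ge q+\log3\ge\frac h{16}\log\frac{4n}h.$$

**Upper bound.** We use the following result of [BCWW01]. For $s$-bit strings, there is a protocol with $O(\log s)$ qubits that always accepts equal inputs and accepts unequal inputs with probability at most $1/2$.

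Let $g=\lceil h\rceil$ and $s=\lceil n/g\rceil+2\le4n/h$. Among words of length $2g$ over the alphabet $\{0,1\}^s$, a Hamming ball of radius $g$ has at most $2^{2g+sg}$ elements. A greedy choice therefore gives a code of distance at least $g$ with at least $2^{g(s-2)}\ge2^n$ words.

The players encode their inputs and run the protocol above independently on each symbol. The referee accepts if all $2g$ runs accept. The error is at most $2^{-g}\le\beta$, and the cost is $O(g\log s)=O(h\log(4n/h))$. ∎

## Appendix: Proof of Fact 8

For (1), the inequality $vv^T\preceq P$ forces $v$ to be orthogonal to $\ker P$. On the range of $P$, conjugating by $P^{-1/2}$ shows that the inequality is equivalent to $\|P^{-1/2}v\|\le1$.

For (2), conjugation and partial trace both preserve the PSD order, and $\mathrm{tr}_2(aa^T\otimes bb^T)=aa^T$.

For (3), the dimension bound follows by summing the eigenvalues greater than $\theta$. Write $v$ in an eigenbasis of $P$, with eigenvalues $\lambda_i$. By (1),
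$$\mathrm{dist}(v,L)^2=\sum_{0<\lambda_i\le\theta}v_i^2\le\theta\sum_{\lambda_i>0}\frac{v_i^2}{\lambda_i}\le\theta.$$

For (4), let $P=2(\Pi_L+\theta^2\Pi_{L^\perp})$. Then
$$v^TP^{-1}v=\tfrac12\|\Pi_Lv\|^2+\tfrac1{2\theta^2}\|\Pi_{L^\perp}v\|^2\le1,$$
and (1) applies. ∎
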